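\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\ab}[1]{\langle #1\rangle}
\newcommand{\fr}{\mathrel{\#}}
\newcommand{\AND}{\mathrel{\&}}
\newcommand{\aeq}{=_{\alpha}}
\newcommand{\trans}{\longrightarrow}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\NonPermSat}{\textsf{NonPermSat}}

\title{Solving non-permutative nominal constraints\\ by counting generations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Non-permutative nominal constraints are equations and freshness assertions about
terms with binders in which every name, bound or free, is an unknown. Lakin
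proved that their satisfiability can be decided by transformation rules which
use no name-swappings. The rules can diverge, so his procedure first solves an
auxiliary first-order unification problem, and his termination proof uses a
measure computed from a solution of that problem. We give a shorter proof which
needs neither the auxiliary problem nor the measure. A counting argument shows
that a derivation ending in a satisfiable problem creates no more generations of
new variables than there are symbols in the input. Cutting off the search at
this depth loses no solutions and makes termination elementary. Lakin's own
termination theorem follows as a corollary. As in his paper, every type is
assumed to be inhabited. We read his variable elimination rule with the usual
orientation of equations between two variables.
\end{abstract}

\section{Introduction}

Programs which manipulate syntax with binders often have to solve equations up
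to $\alpha$-equivalence. In nominal abstract syntax \cite{GP02} the usual tool
is nominal unification \cite{UPG04}, in which binders are fixed names and are
matched by swapping them. Equivariant unification \cite{Che10} also admits
unknown names and unknown permutations. Lakin \cite{Lak11} isolated a small
fragment of the latter, \emph{non-permutative} nominal abstract syntax, which
has unknown names but no permutations. Two name variables may denote the same
name. For example, $\ab{a}b=\ab{b}a$ holds exactly when $a$ and $b$ do.

Lakin's main theorem \cite[Theorem~5.31]{Lak11} is that a particular system of
swapping-free transformation rules yields a correct decision procedure for such
constraints. The difficulty lies in one rule, \emph{narrowing}. Given
$\ab{a}x=\ab{b}K\,t$, it replaces $x$ by $K\,x'$ for a new variable $x'$, which
may be narrowed in its turn, and so on for ever. Lakin excludes this by a
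preliminary test. He translates signatures, terms, problems and valuations into
first-order ones, and rejects the input if its translation has no solution.
Otherwise he transports a first-order solution along each derivation, and uses
it to define a lexicographically decreasing pair of multisets.

Our proof rests on the following observation. Suppose that a derivation ends in
a satisfiable problem, and measure each term by the size of its value under a
solution. Then every narrowed variable has the same size as some non-variable
subterm \emph{of the input}. Sizes strictly decrease along a chain
$x,x',x'',\ldots$ of narrowed variables, so such a chain is no longer than the
input. A branch of the search which produces a longer chain can be abandoned.

\subsection{Contributions}

This paper contains:
\begin{itemize}
\item a bound on the depth of narrowing in derivations which end in a
  satisfiable problem (Lemma~\ref{lem:count});
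\item a self-contained proof that Lakin's rules, cut off at this depth, decide
  satisfiability and describe all solutions by finitely many solved problems,
  whatever the order in which rules are chosen (Theorem~\ref{thm:main}); and
\item a short deduction of the correctness of Lakin's original procedure,
  including his termination theorem (Corollary~\ref{cor:test}).
\end{itemize}
These results assume, as Lakin does, that all types are inhabited, and they use
the orientation convention of Remark~\ref{rem:orient}. The rules and solved
forms are Lakin's. So are the statements of Lemmas~\ref{lem:step}
and~\ref{lem:terminal}, which we prove again. The new step is
Lemma~\ref{lem:count}. Together with the elementary Lemma~\ref{lem:finite}, it
replaces the whole of \cite[Section~5.2]{Lak11}.

Sections~\ref{sec:background}--\ref{sec:rules} recall the definitions and the
rules. Section~\ref{sec:correct} proves the main theorem, and
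Section~\ref{sec:test} recovers the first-order test.
Section~\ref{sec:related} discusses related work and Section~\ref{sec:conc}
concludes.

\section{Background}
\label{sec:background}

\begin{defi}[Signatures and ground trees]
A \emph{nominal signature} has finitely many name sorts $N$, data sorts $D$ and
constructors $K:T\to D$. Each name sort has its own countably infinite set of
names $n$. Types and \emph{ground trees} are given by
\[
T ::= N \mid [N]T \mid D \mid T*\cdots*T \mid \mathtt{unit},
\qquad
g ::= n \mid \ab{n}g \mid K\,g \mid (g,\ldots,g) \mid (),
\]
where the five kinds of tree have the five kinds of type, in the evident way. We
fix a signature in which every type has a ground tree.
\end{defi}

We write $f(g_1,\ldots,g_j)$, with $j\ge0$, for any of the last three kinds of
tree. For a list $\vec n=n_1\cdots n_k$, possibly empty, $\ab{\vec n}g$ stands
for $\ab{n_1}\cdots\ab{n_k}g$.

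The abstraction $\ab{n}g$ represents the binding of $n$ in $g$. A name is
\emph{fresh} for a tree if it does not occur free in it, so
\begin{equation}\label{eq:fresh}
n\text{ is fresh for }\ab{\vec m}g
\iff n\text{ occurs in }\vec m\text{ or is fresh for }g.
\end{equation}
We write $\aeq$ for ordinary $\alpha$-equivalence, which agrees with the
swapping-based definition used in \cite{Lak11} by
\cite[Proposition~2.2]{GP02}. It is a congruence and preserves free names. We
use its standard description by nameless forms \cite{dB72}. Put
\begin{gather*}
[n]_{\vec m}=
\begin{cases}
\max\{i\mid m_i=n\}&\text{if $n$ occurs in $\vec m$,}\\
n&\text{otherwise,}
\end{cases}\\
[f(g_1,\ldots,g_j)]_{\vec m}=f([g_1]_{\vec m},\ldots,[g_j]_{\vec m}),
\qquad
[\ab{n}g]_{\vec m}=\lambda\,[g]_{\vec m n}.
\end{gather*}
Two trees of the same type are $\alpha$-equivalent exactly when their nameless
forms over the empty list coincide. Hence, when the two sides have the same type
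and the lists have the same length,
\begin{equation}\label{eq:alpha}
\ab{\vec m}g\aeq\ab{\vec n}g' \iff [g]_{\vec m}=[g']_{\vec n}.
\end{equation}
The \emph{size} of a tree is defined by $|n|=1$ and
\begin{equation}\label{eq:size}
|f(g_1,\ldots,g_j)|=1+|g_1|+\cdots+|g_j|,\qquad |\ab{n}g|=2+|g|.
\end{equation}
Trees which are $\alpha$-equivalent have the same size.

\section{Syntax and semantics of constraints}
\label{sec:syntax}

\begin{defi}[Terms and constraint problems]
Let $\Delta$ assign types to finitely many variables. We use $x,y$ for arbitrary
variables and $a,b$ for \emph{name variables}, those whose type is a name sort.
Terms and constraints are the well-typed expressions
\[
s,t,u ::= x \mid \ab{a}t \mid f(t_1,\ldots,t_j),
\qquad
c ::= (s=t) \mid (a\fr t),
\]
where the two sides of an equation have the same type. A \emph{problem} consists
of an environment $\Delta$, usually left implicit, and a finite unordered
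conjunction of constraints.
\end{defi}

The only terms of name sort are variables. Hence the textual substitution
$[u/x]$ makes sense whenever $u$ and $x$ have the same type, even if $x$ occurs
as a binder.

\begin{defi}[Solutions]
A \emph{valuation} $V$ gives each variable of $\Delta$ a ground tree of its
type, and extends to terms by textual replacement. It satisfies $s=t$ if
$V(s)\aeq V(t)$, and $a\fr t$ if $V(a)$ is fresh for $V(t)$. A \emph{solution}
of a problem is a valuation satisfying all of its constraints. \NonPermSat{}
asks whether a given problem has a solution.
\end{defi}

Since $\aeq$ is a congruence which preserves free names, satisfaction depends
only on the $\alpha$-equivalence classes of the values. So this is the semantics
of \cite{Lak11}. For the same reason,
\begin{equation}\label{eq:subst}
\text{if $V$ satisfies $x=u$, then $V$ satisfies $c$ iff it satisfies $c[u/x]$.}
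\end{equation}

\begin{defi}[Bodies and rigid terms]
Write an equation as $\ab{\vec a}s=\ab{\vec b}t$, where $\vec a$ and $\vec b$
have the same length and this length is as large as possible. We call $s$ and
$t$ its \emph{bodies}. The \emph{rigid terms} of a problem $P$ are the
non-variable subterms, proper or not, of the bodies of its equations. We write
$r(P)$ for their number, which is at most the number of symbols in $P$.
\end{defi}

\section{Constraint transformation rules}
\label{sec:rules}

Figure~\ref{fig:rules} gives the rules of \cite[Figures~3 and~4]{Lak11}, with
the cases for unit, constructors and tuples written together. The lists
$\vec a$ and $\vec b$ have length $k$, and $x\fr b_{i..l}$ abbreviates the
conjunction of $x\fr b_i,\ldots,x\fr b_l$, which is empty if $l<i$. The empty
conjunction is written $\top$. Each rule selects one constraint. All but (E6)
and (E7) leave the remaining constraints $R$ unchanged.

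\begin{figure}[ht]
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{ll}
\text{(F1--3)} &
a\fr\ab{\vec b}f(t_1,\ldots,t_j)\ \trans\
(a\fr\ab{\vec b}t_1)\AND\cdots\AND(a\fr\ab{\vec b}t_j)\\[3pt]
\text{(F4)} &
a\fr\ab{\vec b}y\ \trans\
\begin{cases}
(a\fr b_{1..i-1})\AND(a=b_i) & \text{for any $i$ with }\Delta(b_i)=\Delta(a)\\
(a\fr b_{1..k})\AND(a\fr y)
\end{cases}\\
&\text{if $k>0$}\\[3pt]
\text{(F5)} &
a\fr b\ \trans\ \top\qquad\text{if }\Delta(a)\ne\Delta(b)\\[3pt]
\text{(E1--3)} &
\ab{\vec a}f(s_1,\ldots,s_j)=\ab{\vec b}f(t_1,\ldots,t_j)\\
&\trans\ (\ab{\vec a}s_1=\ab{\vec b}t_1)\AND\cdots\AND
(\ab{\vec a}s_j=\ab{\vec b}t_j)\\[3pt]
\text{(E4)} &
\ab{\vec a}x=\ab{\vec b}y\ \trans\
\begin{cases}
(x\fr a_{i+1..k})\AND(x=a_i)\AND(y\fr b_{i+1..k})\AND(y=b_i)\\
(x\fr a_{1..k})\AND(y\fr b_{1..k})\AND(x=y)
\end{cases}\\
&\text{if $k>0$ and $x$ is a name variable; $i$ is any index with }
\Delta(a_i)=\Delta(x)\\[3pt]
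\text{(E5)} & x=x\ \trans\ \top\\[3pt]
\text{(E6)} &
(x=t)\AND R\ \trans\ (x=t)\AND R[t/x]
\qquad\text{if }x\notin\vars(t)\text{ and }x\in\vars(R)\\[3pt]
\text{(E7)} &
(\ab{\vec a}x=\ab{\vec b}t)\AND R\ \trans\
(x=t^*)\AND(\ab{\vec a}t^*=\ab{\vec b}t)\AND R[t^*/x]\\
&\text{if $k>0$, $t$ is not a variable and }x\notin\vars(t)
\end{array}
\]
\caption{Lakin's rules. When $t$ is not a variable, (E6) and (E7) also apply,
with the same result, if the sides of the selected equation are exchanged.}
\label{fig:rules}
\end{figure}

In (E7) the \emph{pattern} $t^*$ is $f(z_1,\ldots,z_j)$ if $t$ is
$f(t_1,\ldots,t_j)$, and is $\ab{z_1}z_2$ if $t$ is an abstraction. The $z_i$
are distinct new variables, which are added to $\Delta$ with the types of the
corresponding components of $t$. We say that (E6) and (E7) \emph{eliminate} $x$,
that (E7) \emph{narrows} $x$, and that the $z_i$ are the \emph{children} of $x$.
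A narrowed variable has the type of a non-variable term, so it is never a name
variable.

One application of a rule to a selected constraint has a finite set of possible
results, its \emph{alternatives}. Only (F4) and (E4) can have more than one. A
\emph{derivation} is a finite or infinite sequence $P_0\trans P_1\trans\cdots$,
and a problem is \emph{terminal} if no rule applies to it.

\begin{rem}[Orientation]\label{rem:orient}
As in first-order unification \cite{MM82}, we use an equation between two
variables only from left to right. This proviso is not printed in \cite{Lak11},
although the text there intends each variable to be eliminated at most once. It
is needed for termination: without it, (E6) turns each of $(x=y)\AND(y\fr z)$
and $(y=x)\AND(x\fr z)$ into the other.
\end{rem}

\section{A decision procedure}
\label{sec:correct}

We check that the rules preserve solutions, then bound the depth of narrowing,
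and finally identify the satisfiable terminal problems.

\subsection{Soundness and completeness of the rules}

\begin{lem}[Preservation of solutions]\label{lem:step}
For any rule application to a problem $Q$, the solutions of $Q$ are exactly the
restrictions, to the environment of $Q$, of the solutions of the alternatives.
\end{lem}
\begin{proof}
For the rules other than (E6) and (E7), we check that a valuation $V$ satisfies
the selected constraint iff it satisfies one of the replacements. For (F1--3)
this follows from \eqref{eq:fresh}, since a name is fresh for
$f(g_1,\ldots,g_j)$ iff it is fresh for every $g_i$. Rule (F4) splits
\eqref{eq:fresh} according to the least $i$, if any, with $V(a)=V(b_i)$. Rules
(F5) and (E5) delete constraints which always hold. Rules (E1--3) follow from
\eqref{eq:alpha}, since nameless forms commute with $f$. In (E4), by
\eqref{eq:alpha}, the equation holds iff $[V(x)]_{V(\vec a)}$ and
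$[V(y)]_{V(\vec b)}$ are the same index $i$ or the same name. These are the
listed alternatives.

Rule (E6) is covered by \eqref{eq:subst}. In (E7), $x$ occurs in none of
$\vec a$, $\vec b$ and $t$, so the result is $(x=t^*)\AND Q[t^*/x]$. By
\eqref{eq:subst} this has the same solutions as $(x=t^*)\AND Q$. It remains to
extend any solution $V$ of $Q$ so that it satisfies $x=t^*$. By
\eqref{eq:alpha}, $V(x)$ has the same outermost term-former as $t$. Assign its
immediate components to the children of $x$.
\end{proof}

\subsection{Termination}

\begin{defi}[Generations]
In a derivation from $P$, the variables of $P$ have \emph{generation} $0$, and
the children of a variable of generation $d$ have generation $d+1$.
\end{defi}

\begin{lem}[Bounded derivations]\label{lem:finite}
A derivation in which the generations are bounded is finite.
\end{lem}
\begin{proof}
Once $x$ has been eliminated, its only occurrence is as the left-hand side of an
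equation. No rule can select such an equation. Steps which select other
constraints neither replace $x$ nor create occurrences of it. Thus each variable
is eliminated at most once, and in particular has finitely many children. So
each generation is finite, the derivation involves finitely many variables, and
(E6) and (E7) are used finitely often.

After their last use, every step replaces one constraint by finitely many
constraints with fewer symbols. By induction on its number of symbols, each
constraint then gives rise to only finitely many steps.
\end{proof}

A \emph{weighting} $w$ assigns a natural number to each variable. It extends to
terms by the clauses \eqref{eq:size}, that is,
$w(f(t_1,\ldots,t_j))=1+\sum_i w(t_i)$ and $w(\ab{a}t)=2+w(t)$. It
\emph{balances} a problem if the two sides, or equivalently the two bodies, of
each equation have equal weight. If $V$ is a solution of a problem, then
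$w(x)=|V(x)|$ balances that problem, because $w(t)=|V(t)|$ for every term $t$.

\begin{lem}[Counting generations]\label{lem:count}
If a single weighting $w$ balances every problem in a derivation
$P=P_0\trans\cdots\trans P_m$, then all variables in the derivation have
generation at most $r(P)$. In particular, this holds whenever $P_m$ is
satisfiable.
\end{lem}
\begin{proof}
Let $H_i$ be the set of weights of the rigid terms of $P_i$. We claim that
$H_{i+1}\subseteq H_i$.

The rules other than (E6) and (E7) create no rigid terms. Indeed, the equations
they introduce either relate two variables or, for (E1--3), have bodies which
are subterms of the old bodies.

Rules (E6) and (E7) produce an equation $x=u$, where $u$ is $t$ or $t^*$,
together with the images of old constraints under $[u/x]$. In both cases $x$ and
$t$ are the bodies of the selected equation, so $w(u)=w(x)=w(t)$. We note two
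consequences.
\begin{enumerate}
\item[(a)] Every non-variable subterm of $u$ has its weight in $H_i$. For (E6)
  such a subterm is a rigid term of $P_i$. For (E7) the only such subterm is
  $t^*$, which has the same weight as the rigid term $t$.
\item[(b)] If $s$ is a rigid term of $P_i$, then $w(s[u/x])=w(s)\in H_i$.
\end{enumerate}
The bodies of a substituted equation are subterms of its substituted bodies.
Hence every rigid term of $P_{i+1}$ is either a non-variable subterm of $u$, or
is $s[u/x]$ for a rigid term $s$ of $P_i$. This proves the claim.

Whenever a variable $x$ is narrowed against a term $t$, that term is rigid, so
$w(x)=w(t)\in H_0$ by the claim. A variable of generation $d$ has a chain of
ancestors $x_0,\ldots,x_{d-1}$, all of them narrowed, in which $x_{l+1}$ is a
child of $x_l$. Not being a name variable, $x_{l+1}$ occurs outside binding
position in the pattern $t^*$ for $x_l$. So $w(x_{l+1})<w(t^*)=w(x_l)$. The
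chain therefore supplies $d$ distinct elements of $H_0$, which has at most
$r(P)$ elements.

Finally, a solution $V$ of $P_m$ restricts to a solution of every $P_i$ by
Lemma~\ref{lem:step}, so $w(x)=|V(x)|$ balances them all.
\end{proof}

\subsection{Soundness and completeness of the procedure}

\begin{defi}[Solved problems]
A problem is \emph{solved} if each of its constraints has one of these forms:
\begin{enumerate}
\item[(1)] $a\fr y$, where $y$ is a variable other than $a$ and is not a name
  variable of a different sort;
\item[(2)] $x=t$, or $t=x$ with $t$ not a variable, where the displayed
  occurrence of $x$ is its only occurrence in the problem;
\item[(3)] $\ab{\vec a}x=\ab{\vec b}y$, where the lists have the same positive
  length and $x,y$ are variables, possibly equal, which are not name variables.
\end{enumerate}
\end{defi}

\begin{lem}[Terminal problems]\label{lem:terminal}
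A terminal problem is satisfiable iff it is solved.
\end{lem}
\begin{proof}
Suppose that the problem is solved. For each type $T$ in $\Delta$ which is not a
name sort, choose one ground tree $g_T$ and assign it to all variables of type
$T$. Give the name variables distinct names which occur in none of these trees.
Constraints of form (1) now hold. So do those of form (3), by \eqref{eq:alpha},
because $[g_T]_{\vec m}$ depends only on the length of $\vec m$ when $\vec m$
contains no name of $g_T$. For each constraint of form (2), reset the value of
$x$ to that of $t$. This disturbs nothing else, as $x$ has no other occurrence.

Conversely, suppose that the problem is terminal and satisfiable. Since
(F1)--(F4) do not apply, each freshness constraint is $a\fr y$ for a variable
$y$. Satisfiability gives $y\ne a$, and (F5) does not apply, so it has form (1).
Now consider an equation whose bodies lie under $k$ abstractions.
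\begin{itemize}
\item \emph{Neither body is a variable.} By satisfiability and
  \eqref{eq:alpha}, the bodies have the same outermost term-former. It is not
  abstraction, since $k$ is maximal. So one of (E1--3) applies, a contradiction.
\item \emph{One body is a variable $x$ and the other is a non-variable $t$.}
  Their values under a solution have equal size, so $x\notin\vars(t)$. Since
  (E7) does not apply, $k=0$. Since (E6) does not apply, the equation has
  form (2).
\item \emph{Both bodies are variables.} If $k>0$ the equation has form (3),
  since (E4) does not apply. If $k=0$ it has form (2), since neither (E5) nor
  (E6) applies.\qedhere
\end{itemize}
\end{proof}

The procedure builds a search tree whose root is the input $P$. At each
non-terminal node it chooses one rule application, by any computable strategy.
It \emph{discards} any alternative which has a variable of generation greater
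than $r(P)$, and takes the others as the successors of the node. It accepts iff
some terminal node is solved.

\begin{thm}[Correct decision procedure]\label{thm:main}
Over a nominal signature in which every type is inhabited, this procedure, based
on the rules of Figure~\ref{fig:rules}, decides \NonPermSat{}. For every input
$P$ and every strategy the search tree is finite, and the solutions of $P$ are
exactly the restrictions of the solutions of its solved terminal nodes.
\end{thm}
\begin{proof}
The tree is finitely branching and has no infinite branch by
Lemma~\ref{lem:finite}, so it is finite by K\"onig's lemma. Discarded problems
have no solutions, by Lemma~\ref{lem:count}. Hence, by Lemma~\ref{lem:step} and
induction on the tree, the solutions of $P$ are the restrictions of the
solutions of the terminal nodes. By Lemma~\ref{lem:terminal}, the terminal nodes
which have solutions are precisely the solved ones, and being solved is a
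syntactic property.
\end{proof}

\begin{exa}[The cut-off]
Let $S$ be the successor constructor of a data sort of natural numbers. Lakin's
example of divergence is
\[
(\ab{a}x=\ab{b}S\,y)\AND(\ab{b}y=\ab{a}S\,x).
\]
Narrowing $x$ to $S\,x_1$ and $y$ to $S\,y_1$, each followed by (E2), reproduces
these equations with $x_1,y_1$ in place of $x,y$. Here $r(P)=2$, so the search
stops and rejects when $x_3$ is created. In a solution, $x$, $x_1$ and $x_2$
would have three different sizes, each equal to that of $S\,x$ or $S\,y$.

The bound cannot be lowered. The satisfiable problem $\ab{a}x=\ab{b}S^r y$ has
$r$ rigid terms, and reaches a terminal problem only after creating a variable
of generation $r$.
\end{exa}

\section{Recovering the first-order test}
\label{sec:test}

The proof of the main theorem is complete. We now show that the same lemmas
justify Lakin's version of the procedure, which runs a preliminary test and then
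applies the rules without a cut-off.

Obtain $t^\flat$ from $t$ by turning every abstraction $\ab{a}s$ into the pair
$(a,s)$ and then replacing every name variable by $()$. Let $P^\flat$ be the
first-order unification problem consisting of the equations $s^\flat=t^\flat$,
for $s=t$ in $P$. A solution $W$ of $P^\flat$ assigns ground first-order terms
to the variables so that the two sides of each equation become identical. Lakin
also requires $W$ to respect the correspondingly erased types. The solution
constructed in (i) below does so, and (ii) holds without that requirement.

\begin{cor}[Lakin's test; {\cite[Theorems~5.16, 5.25 and~5.31]{Lak11}}]
\label{cor:test}
Let $P$ be a problem, and let $\trans$ be as in Figure~\ref{fig:rules}.
\begin{enumerate}
\item[(i)] If $P$ is satisfiable, then $P^\flat$ has a solution.
\item[(ii)] If $P^\flat$ has a solution, then every derivation from $P$ is
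  finite, and $P$ is satisfiable iff some derivation from $P$ ends in a solved
  terminal problem.
\end{enumerate}
\end{cor}
\begin{proof}
For (i), erase abstractions and names from the values of a solution in the same
way. Trees which are $\alpha$-equivalent become identical.

For (ii), we first show that if $Q\trans Q'$, then any solution $W$ of $Q^\flat$
extends to one of $(Q')^\flat$. Lists of abstractions of equal length erase to
identical nests of pairs, so (E1--3) are ordinary decomposition steps. Rules
(F4) and (E4) add only equations which erase to $()=()$, and (F1--3), (F5) and
(E5) add no equations. In (E6) and (E7) we have $W(x^\flat)=W(t^\flat)$. For
(E7), give each child of $x$ which is not a name variable the value
$W(s^\flat)$, where $s$ is the corresponding component of $t$. Then
$W((t^*)^\flat)=W(t^\flat)$. So both rules record an equation $x=u$ with
$W(x^\flat)=W(u^\flat)$, and the substitution $[u/x]$ preserves the value of
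every erased term.

Thus, in any finite derivation from $P$, a single $W$ solves the erasures of all
the problems. The weighting $w(x)=|W(x^\flat)|$ satisfies $w(t)=|W(t^\flat)|$ by
\eqref{eq:size}, so it balances all the problems. By Lemma~\ref{lem:count}, no
derivation from $P$ ever exceeds generation $r(P)$. By Lemma~\ref{lem:finite},
every derivation from $P$ is finite. The final equivalence follows from
Theorem~\ref{thm:main} in one direction, and from Lemmas~\ref{lem:terminal}
and~\ref{lem:step} in the other.
\end{proof}

\section{Related and future work}
\label{sec:related}

The closest work is \cite{Lak11}. Our Lemmas~\ref{lem:step}
and~\ref{lem:terminal} correspond to Corollary~5.7 and Lemma~5.28 there, and the
valuation for a solved problem is an explicit form of Lakin's construction. The
idea of measuring a term by the size of its value is also his. He needs sizes on
every branch, including those with no solution, which is why he needs the
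first-order problem. We need them only on branches which have a solution, and
that solution supplies them. His encoding of name-name equivariant unification
is a separate result which we do not revisit.

Decidability alone can be obtained in other ways. It follows from Cheney's
algorithm for equivariant unification \cite{Che10}. One can also guess which
name variables are equal and then run nominal unification \cite{UPG04}.
Schmidt-Schau{\ss}, Sabel and Kutz \cite{SSK19} develop such guessing for
nominal unification with atom-variables, which they prove NP-complete. These
routes depend on the correctness of an algorithm with swappings, and do not
establish a theorem about the rules of Figure~\ref{fig:rules}. The proof of
Theorem~\ref{thm:main} appeals to no other unification algorithm, not even a
first-order one.

Lemma~\ref{lem:finite} adapts the usual termination argument for first-order
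unification \cite{MM82}. The invariant in Lemma~\ref{lem:count} is a numerical
analogue of a familiar feature of graph-based unification \cite{PW78}: every
non-variable subterm of a most general unifier is an instance of a non-variable
subterm of the input. Counters have also been used before to make unification
procedures terminate. Eeralla and Lynch \cite{EL18} attach depths to variables
in bounded ACh unification, and Vukmirovi\'c, Bentkamp and Nummelin \cite{VBN20}
limit the number of bindings in a variant of higher-order unification. In those
settings the limit restricts the solutions sought. Here it is read off the input
and excludes none.

Lakin \cite[Section~7]{Lak11} asks for an algorithm with neither swappings nor a
separate termination check. Theorem~\ref{thm:main} provides one, at the price of
a counter on each variable and an extra side-condition on (E7). We make no claim
about efficiency, and the first-order test may well reject some inputs much
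sooner than the cut-off does. An experimental comparison remains to be done.

\section{Conclusion}
\label{sec:conc}

Under any solution of the resulting problem, narrowing creates new variables but
no new sizes of rigid terms. This bounds the useful depth of narrowing by the
length of the input. With that bound imposed, Lakin's rules terminate for the
same reason as first-order unification does, and still account for every
solution.

\end{document}
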